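# ε-MDPs: Near-Optimal Learning from a Single Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Szita, Takács and Lőrincz (2002) proved that asynchronous value iteration with operators of asymptotic accuracy $\kappa$ has asymptotic error at most $2\kappa/(1-\gamma)$. We derive their theorem, on an arbitrary state space and under the same hypotheses, from one elementary inequality. The proof uses no lemma and no cited result, and it gives the best possible bound, $\kappa/(1-\gamma)$. We also prove their application to Q-learning in ε-MDPs without coupling and without the Robbins–Monro theorem, improving its constant by a factor of four. Sharpness is illustrated on problems with one and two states.

**Keywords:** reinforcement learning, convergence, generalized MDP, ε-MDP, Q-learning, small-gain argument

## 1. Introduction

Many reinforcement learning algorithms keep a table of value estimates and revise a few entries after each observation. For a fixed Markov decision process (MDP), the convergence of such methods is well understood (Watkins and Dayan, 1992; Tsitsiklis, 1994; Jaakkola et al., 1994; Szepesvári and Littman, 1996). When the environment keeps changing, the estimates need not converge, and one asks instead how close to optimal they eventually stay.

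Szita, Takács and Lőrincz (2002) answered this question for ε-MDPs, whose transition probabilities stay near those of a base model. Their main theorem (Theorem 3.3) bounds the asymptotic error of a general iteration, and their Theorem 3.5 applies it to Q-learning. Csáji and Monostori (2008) later studied models in which the costs vary too.

The proof of the main theorem rests on a lemma (Lemma C.1 of Szita et al.) that works in stages. It first bounds the process and then enlarges the contraction factor. Finally it constructs a sequence of shrinking bounds, each with its own starting time, majorizing process and confidence level.

We show that the stages are unnecessary. The error at time $t$ is at most $\gamma$ times the largest error since time $s$, plus a remainder whose upper limit is at most $\kappa$. Taking a maximum in this inequality shows that the error is bounded. Taking limits shows that its upper limit $L$ satisfies $L\le\gamma L+\kappa$, which proves the theorem. This way of using an inequality is the small-gain argument of control theory (Zames, 1966; Teel, 1996).

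Section 2 fixes the notation. Section 3 proves the main theorem and its application to Q-learning, with statements numbered as in Szita et al. Section 4 shows that the constants are sharp, and Section 5 compares the proof with related arguments. The appendices state the martingale theorem needed for Q-learning and explain how the original hypotheses are read.

## 2. Preliminaries

For a set $X$, let $\mathbf B(X)$ be the space of bounded real functions on $X$, called *value functions*, with the supremum norm $\|\cdot\|$. The *span* of $V$ is $\operatorname{sp}(V)=\sup V-\inf V$. Empty products equal one, and "w.p.1" means with probability one. The rest of this section is needed only for Q-learning.

### 2.1 Generalized Markov Decision Processes

Consider finite sets $X$ of states and $A$ of actions, transition probabilities $P(x,a,y)$, expected rewards $R(x,a)$, and a discount factor $0\le\gamma<1$. Following Szepesvári and Littman (1996), we replace maximization over actions by a fixed operator $\bigotimes:\mathbf B(X\times A)\to\mathbf B(X)$. It is required to be a non-expansion: $\|\bigotimes Q-\bigotimes Q'\|\le\|Q-Q'\|$. Then

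$$
(KQ)(x,a)=R(x,a)+\gamma\sum_y P(x,a,y)\,({\textstyle\bigotimes} Q)(y)
$$

defines a contraction. We write $Q^*$ for its fixed point and put $V^*=\bigotimes Q^*$.

### 2.2 Generalized Q-learning

At time $t$ the agent takes action $a_t$ in state $x_t$, and observes a reward $r_t$ and a successor state $y_t$. Its learning rate $\alpha_t(x,a)\in[0,1]$ is zero unless $(x,a)=(x_t,a_t)$. Define

$$
T_t(Q',Q)(x,a)=\bigl(1-\alpha_t(x,a)\bigr)Q'(x,a)+\alpha_t(x,a)\bigl(r_t+\gamma({\textstyle\bigotimes} Q)(y_t)\bigr). \tag{1}
$$

Q-learning is the iteration $Q_{t+1}=T_t(Q_t,Q_t)$, started from any $Q_0$.

## 3. Learning in Varying Environments

### 3.1 The ε-MDP Model

Suppose that $y_t$ is drawn using a transition function $P_t$, which may depend on time and on the past. We call the environment an *ε-MDP* with base $P$ if

$$
\limsup_{t\to\infty}\ \max_{x,a}\sum_y\bigl|P_t(x,a,y)-P(x,a,y)\bigr|\le\varepsilon\qquad\text{w.p.1.} \tag{2}
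$$

This is the $L_1$ closeness on which Szita et al. base their analysis of Q-learning, required here only in the limit (see also Appendix B).

### 3.2 Asymptotic Error of Value Iteration

In this subsection $X$ is any set, $T:\mathbf B(X)\to\mathbf B(X)$ is any map, and $T_t:\mathbf B(X)\times\mathbf B(X)\to\mathbf B(X)$ are any random operators. The two definitions below are those of Szita et al., with $\kappa=0$ also allowed.

**Definition 3.1** *A sequence $V_t$ $\kappa$-approximates $V$ if $\limsup_t\|V_t-V\|\le\kappa$ w.p.1.*

**Definition 3.2** *The operators $T_t$ $\kappa$-approximate $T$ at $V$ if, from every initial $U_0$, the sequence $U_{t+1}=T_t(U_t,V)$ $\kappa$-approximates $TV$.*

**Theorem 3.3** *Suppose that $TV^*=V^*$ and that the $T_t$ $\kappa$-approximate $T$ at $V^*$. Suppose also that there are functions $F_t,G_t:X\to[0,1]$ and a number $0\le\gamma<1$ for which, w.p.1,*

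1. *$|T_t(U,V^*)(x)-T_t(U',V^*)(x)|\le G_t(x)\,|U(x)-U'(x)|$ for all $t,U,U',x$;*
2. *$|T_t(U,V^*)(x)-T_t(U,V)(x)|\le F_t(x)\,\|V-V^*\|$ for all $t,U,V,x$;*
3. *for each $s\ge1$, the products $\Pi_{s,t}(x)=\prod_{j=s}^{t-1}G_j(x)$ satisfy $\|\Pi_{s,t}\|\to0$ as $t\to\infty$;*
4. *for all sufficiently large $t$, $F_t(x)\le\gamma(1-G_t(x))$ for all $x$.*

*Then, from every $V_0$, the iterates $V_{t+1}=T_t(V_t,V_t)$ satisfy*

$$
\limsup_{t\to\infty}\|V_t-V^*\|\le\frac{\kappa}{1-\gamma}\qquad\text{w.p.1.}
$$

**Proof** Put $U_0=V_0$ and $U_{t+1}=T_t(U_t,V^*)$. Fix an outcome on which conditions 1–4 hold and $\limsup_t\|U_t-V^*\|\le\kappa$. Take any time $s\ge1$ from which condition 4 holds, and for $t\ge s$ write

$$
\delta_t(x)=|V_t(x)-U_t(x)|,\qquad e_t=\|V_t-V^*\|,\qquad E_t=\max_{s\le j\le t}e_j .
$$

For $s\le j<t$, insert $T_j(V_j,V^*)$ between $U_{j+1}$ and $V_{j+1}$. Conditions 1, 2 and 4 give, pointwise,

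$$
\delta_{j+1}\le G_j\delta_j+F_je_j\le G_j\delta_j+(1-G_j)\,\gamma E_t .
$$

Equivalently, $\delta_{j+1}-\gamma E_t\le G_j(\delta_j-\gamma E_t)$. Chaining these inequalities from $s$ to $t$ gives $\delta_t-\gamma E_t\le\Pi_{s,t}\,\delta_s$. Hence

$$
\boxed{\,e_t\le\gamma E_t+\eta_t\,}\qquad\text{where}\quad \eta_t=\|U_t-V^*\|+\|\Pi_{s,t}\|\,\|\delta_s\| . \tag{3}
$$

By condition 3, $\limsup_t\eta_t\le\kappa$. In particular, $\eta_t$ is bounded.

Maximizing (3) over $s\le t\le n$ gives $(1-\gamma)E_n\le\sup_t\eta_t$ for every $n$, so $L=\limsup_t e_t$ is finite. Letting $t\to\infty$ in (3) gives $L\le\gamma\sup_{j\ge s}e_j+\kappa$. Finally, letting $s\to\infty$ gives $L\le\gamma L+\kappa$. ■

The bound is half that of Szita et al. For $\kappa=0$ we recover the convergence theorem of Szepesvári and Littman (1996).

### 3.3 Asymptotic Error of Q-learning

We return to finite $X$ and $A$ and to the operators (1). Let $\mathcal H_t$ be the increasing σ-fields describing the history just before $(r_t,y_t)$ is observed. Thus $x_t$, $a_t$, $\alpha_t$ and $P_t$ are $\mathcal H_t$-measurable, and $(r_t,y_t)$ is $\mathcal H_{t+1}$-measurable.

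**Assumption A.**

1. Given $\mathcal H_t$, the state $y_t$ has distribution $P_t(x_t,a_t,\cdot)$, and (2) holds.
2. Given $\mathcal H_t$, the reward $r_t$ has mean $R(x_t,a_t)$ and variance bounded by a constant.
3. For every $(x,a)$, $\sum_t\alpha_t(x,a)=\infty$ and $\sum_t\alpha_t(x,a)^2<\infty$ w.p.1.

The first two items spell out the sampling model of Szita et al. The third is the learning-rate condition of their Theorem A.3, on which their proof also relies. It implies

$$
\Bigl\|\prod_{j=s}^{t-1}(1-\alpha_j)\Bigr\|\le\max_{x,a}\exp\Bigl(-\sum_{j=s}^{t-1}\alpha_j(x,a)\Bigr)\longrightarrow0\qquad(t\to\infty). \tag{4}
$$

To apply Theorem 3.3 we need a value of $\kappa$. We find it by adding all future noise to the iterate, which cancels the current noise exactly. This is a simple case of the perturbed-state method of stochastic approximation (Kushner and Yin, 2003).

**Lemma 3.4** *Under Assumption A, the operators (1) $\kappa$-approximate $K$ at $Q^*$ with $\kappa=\frac12\gamma\varepsilon\operatorname{sp}(V^*)$.*

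**Proof** Write

$$
r_t+\gamma V^*(y_t)-Q^*(x_t,a_t)=b_t+\xi_t,
$$

where $b_t$ is the conditional mean of the left side given $\mathcal H_t$. Let $v$ be the midpoint of the range of $V^*$. Since $Q^*=KQ^*$ and both distributions have total mass one,

$$
b_t=\gamma\sum_y\bigl(P_t(x_t,a_t,y)-P(x_t,a_t,y)\bigr)\bigl(V^*(y)-v\bigr).
$$

Thus (2) gives $\limsup_t|b_t|\le\kappa$.

The $\xi_t$ have conditional mean zero and bounded conditional variance. By martingale convergence (Theorem A.1), the series $\sum_t\alpha_t(x,a)\xi_t$ converges w.p.1 for each of the finitely many pairs $(x,a)$. Its tails

$$
\rho_t(x,a)=\sum_{j\ge t}\alpha_j(x,a)\,\xi_j
$$

therefore satisfy $\|\rho_t\|\to0$. From here on we argue on a fixed outcome.

Let $U_{t+1}=T_t(U_t,Q^*)$, with $U_0$ arbitrary, and put $D_t=U_t-Q^*+\rho_t$. Since $\rho_{t+1}=\rho_t-\alpha_t\xi_t$,

$$
D_{t+1}=(1-\alpha_t)D_t+\alpha_t(b_t+\rho_t).
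$$

With $C_s=\sup_{j\ge s}(|b_j|+\|\rho_j\|)$, it follows that

$$
|D_{t+1}|-C_s\le(1-\alpha_t)(|D_t|-C_s)\qquad(t\ge s).
$$

By (4), $\limsup_t\|D_t\|\le C_s$. Since $\lim_sC_s\le\kappa$ and $\|\rho_t\|\to0$, we obtain $\limsup_t\|U_t-Q^*\|\le\kappa$. ■

**Theorem 3.5** *Under Assumption A, generalized Q-learning satisfies*

$$
\limsup_{t\to\infty}\|Q_t-Q^*\|\le\frac{\gamma\,\varepsilon\operatorname{sp}(V^*)}{2(1-\gamma)}\qquad\text{w.p.1.}
$$

**Proof** Apply Theorem 3.3 on $X\times A$ with $T=K$, $G_t=1-\alpha_t$, $F_t=\gamma\alpha_t$, and $\kappa$ from Lemma 3.4. Conditions 1 and 4 hold with equality. Condition 2 holds because $\bigotimes$ is a non-expansion, and condition 3 is (4). ■

**Remark 3.6** The bound of Szita et al. is $2\gamma\varepsilon M/(1-\gamma)$, with $M=\operatorname{sp}(Q^*)$. In proving their Lemma 3.4 they use non-expansion in the form

$$
|({\textstyle\bigotimes} Q^*)(y)-({\textstyle\bigotimes} Q^*)(y')|\le\max_a|Q^*(y,a)-Q^*(y',a)|. \tag{5}
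$$

This gives $\operatorname{sp}(V^*)\le M$, so the bound of Theorem 3.5 is at most a quarter of theirs. The inequality $\operatorname{sp}(V^*)\le M$ also holds whenever $(\bigotimes Q)(x)$ lies between $\min_aQ(x,a)$ and $\max_aQ(x,a)$.

## 4. Illustration: Sharpness of the Constants

### 4.1 A One-state Iteration

Let $X$ be a single point, $TV=\gamma V$, and $T_t(U,V)=\kappa+\gamma V$. The hypotheses of Theorem 3.3 hold with $V^*=0$, $G_t=0$ and $F_t=\gamma$. The iterates converge to $\kappa/(1-\gamma)$, so the bound is attained for every $\kappa$ and $\gamma$.

### 4.2 A Two-state Environment

Let $0<\gamma<1$ and $X=\{0,1\}$, with one action, $\bigotimes$ the identity, and $R(x)=(1-\gamma)x$. In the base MDP the state never changes, so $Q^*(x)=x$ and $\operatorname{sp}(V^*)=M=1$.

Let every $P_t$ switch the state with probability $\varepsilon/2$, where $0<\varepsilon\le1$. Use the learning rate $1/n$ at the $n$th visit to a state. The perturbed environment is itself a fixed MDP, so Theorem 3.5, applied to it with zero perturbation, shows that $Q_t$ converges to its value function $Q'$. The two Bellman equations give

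$$
Q'(0)=1-Q'(1)=\frac{\gamma\varepsilon}{2(1-\gamma+\gamma\varepsilon)} .
$$

The ratio of $\|Q'-Q^*\|$ to the bound of Theorem 3.5 is $(1-\gamma)/(1-\gamma+\gamma\varepsilon)$, which tends to one as $\varepsilon\to0$. Hence the factor $1/2$ cannot be lowered.

## 5. Conclusions

The main theorem of Szita et al. follows from inequality (3) by taking one maximum and two limits. We have kept their first step, the comparison of $V_t$ with $U_t$, which is due to Szepesvári and Littman (1996). After that step, they bound $\|V_t-V^*\|$ in terms of $\|V_t-U_t\|$ and study the resulting nonlinear recursion in their Lemma C.1. We instead bound it by its maximum over a time window. The recursion is then linear and can be solved at once.

This removes the enlarged contraction factor, the majorizing processes, the induction over stages and the accounting of probabilities. For Q-learning, computing one conditional mean replaces their coupling construction (Lemma B.1), and the tail sum replaces both of their appeals to Robbins–Monro averaging.

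The closest earlier estimate we know is Lemma 4 of Regehr and Ayoub (2021). It also bounds the current error by $\gamma$ times a window maximum plus a remainder. They obtain it for Q-learning in a fixed finite MDP, through the action-replay process and an a priori bound on the iterates, and then apply it repeatedly along a chain of chosen times. Induction over shrinking bounds is likewise the method of Tsitsiklis (1994), and it remains in use (Chang and Bansal, 2026). Our replacement for it comes from small-gain theory, where truncation in time yields boundedness (Zames, 1966) and upper limits yield asymptotic bounds (Teel, 1996).

When all coordinates share one learning rate, a scalar recursion for the error is available (Wainwright, 2019; Chandak, 2026). That reduction does not cover Theorem 3.3, where $\sup_xG_t(x)$ may equal one at every step. Qu and Wierman (2020) unroll the asynchronous recursion coordinate by coordinate, as we do, and obtain finite-time bounds under quantitative assumptions on exploration. Our argument gives no rate, since the products in condition 3 may decay arbitrarily slowly.

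## Appendix A. Convergence of Martingale Series

The following textbook result (Williams, 1991, Section 12.13) is used in Lemma 3.4, with $Z_t=\alpha_t(x,a)\xi_t$. Theorem 3.3 does not depend on it.

**Theorem A.1** *Let $Z_t$ be square-integrable and $\mathcal H_{t+1}$-measurable, with $\mathbb E(Z_t\mid\mathcal H_t)=0$. If $\sum_t\mathbb E(Z_t^2\mid\mathcal H_t)<\infty$ w.p.1, then $\sum_tZ_t$ converges w.p.1.*

## Appendix B. Reading the Original Hypotheses

At three points the wording of Szita et al. admits a broader reading than the one their proofs use. We have followed the proofs. The examples below show that each broader reading would make the original statement false.

**The threshold in condition 4 must be common to all states.** Take $X=\mathbb N$, $T=0$, $V^*=0$ and $G_t=0$. Let $F_t(x)=1$ for $x>t$ and $F_t(x)=0$ otherwise, and put $T_t(U,V)(x)=F_t(x)\|V\|$. These operators $\kappa$-approximate $T$ at $0$ for every $\kappa$. Conditions 1–3 hold, and condition 4 holds at each $x$ from time $x$ on. Yet $\|V_t\|=\|V_0\|$ for all $t$.

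**Closeness must concern the transition probabilities.** Let $\bigoplus_t$ and $\bigoplus$ be the expectation operators of $P_t$ and $P$, acting on functions $S(x,a,y)$. Szita et al. define generalized ε-MDPs by $\limsup_t\|\bigotimes_t\bigoplus_t-\bigotimes\bigoplus\|\le\varepsilon$, the distance being measured relative to $\|S\|$ as in their Appendix D.

For $\bigotimes_t=\bigotimes=\max$ this implies (2). To see it, take $S(x,a,\cdot)$ to be the sign of $(P_t-P)(x,a,\cdot)$ at one pair $(x,a)$, and $S=-1$ elsewhere.

For general $\bigotimes$ the operator condition does not control Q-values. Add a second action $a'$ to the base MDP of Section 4.2, identical to the first but ignored by $\bigotimes_t=\bigotimes$. Let $P_t$ differ from $P$ only in that $a'$ always switches the state. The composite operators then coincide, but $Q_t(0,a')\to\gamma$ while $Q^*(0,a')=0$.

**A bound in terms of $M$ needs a property such as (5).** In Section 4.2, take instead $(\bigotimes Q)(x)=Q(x)+x$ and $R(x)=-\gamma x$. This $\bigotimes$ is a non-expansion in the supremum norm, and $Q^*=0$, so $M=0$. The Bellman operator of the perturbed environment maps $0$ to a function with value $\gamma\varepsilon/2$ at state $0$. Its fixed point, which is the limit of $Q_t$, is therefore different from $Q^*$. Theorem 3.5 still applies here, with $\operatorname{sp}(V^*)=1$.
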